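# The Price of Exposure Fairness in Online Learning to Rank: Tight Regret Trade-offs for Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Some inequality of exposure in a recommender system reflects real differences between items. The rest is created by the learning algorithm, which favors items over others that are at least as good. We determine how much regret it costs to remove this second kind in linear cascading bandits with $m$ items, $d$ features, lists of length $K$ and $n$ rounds. Keeping the unmerited part of the Gini index below a small level $g$ has minimax regret $\tilde\Theta(\sqrt{dn}\,\min\{m,g^{-1/2}\})$, capped at $n$. Keeping exposure within $\ell_1$ distance $g$ of an allocation that respects the order of merit has minimax regret $\tilde\Theta(\sqrt{dn}\,\min\{m,g^{-1}\})$, with the same cap. One algorithm attains both rates and meets both constraints in every round. The lower bounds hold even if only the final accumulated exposure is constrained. In particular, exact meritocratic fairness costs $\tilde\Theta(m\sqrt{dn})$. By contrast, the linear UCB ranker has nearly maximal bias on a two-dimensional instance under every reward model.

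## 1 Introduction

A ranker that learns from clicks also decides which suppliers are seen. Mansoury, Mobasher and van Hoof [1] measured this effect in linear cascading bandits [2, 3] with the Gini index. They found that more exploration does not make exposure fairer. They then proposed position-dependent rewards, aiming to reduce exposure bias while keeping regret of order $dK\sqrt n$.

**Problem definition.** A ranker with low regret must favor clearly better items, so it cannot keep the whole Gini index small. It could still avoid favoring an item over one that is at least as attractive. A ranker that knew the attraction probabilities could do this without losing a click. We ask how many clicks a learning ranker must lose to keep such *unmerited* bias below a prescribed level.

**Research gap.** The evidence on exposure in [1] is empirical, and regret analyses of cascading bandits [2, 3, 4] do not constrain exposure. Other work fixes a merit function [8] or a welfare function [9] and competes with the resulting fair policy. That benchmark does not measure the loss against the best list.

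Joseph et al. [5] require that, with high probability, no arm is ever favored without merit. For $m$ unrelated arms they prove regret $\tilde O(\sqrt{m^3n})$ and show that regret can be linear for $\Omega(m^3)$ rounds. For linear rewards and changing sets of $m$ arms, the bound of [6] is $\tilde O(dm\sqrt n)$ when one arm is played. Zhang and Wang [7] treat stochastic contexts under a margin condition. These bounds allow no tolerance for bias, and they do not allow an early mistake to be repaid later.

The closest trade-off is that of Chen and Lu [10], sharpened in [11]. It relates regret to the standard deviation of an arm's pull count across runs. That conflict is present already with two arms, where meritocratic fairness is nearly free [5]. The conflict studied here comes from a large catalog.

**Contributions and findings.** We give an algorithm, CascadeRamp, with a parameter $\beta$. Its unmerited Gini index is at most $\beta^2$, its misallocated exposure is at most $\beta$, and its regret is $\tilde O(\sqrt{dn}/\beta+m)$ (Theorem 1). At $\beta=1/m$ both measures are exactly zero.

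We also prove that either guarantee alone forces regret $\tilde\Omega(\min\{n,\sqrt{dn}\min\{m,1/\beta\}\})$, even when it is imposed only after the last round (Theorem 2). Together the theorems determine both frontiers in all parameters, up to logarithms, in the range stated in Section 6.

## 2 Background

Let $\mathcal I=\{1,\dots,m\}$ be the catalog and let $1\le K<m$. A list $\mathcal L$ is a sequence of $K$ distinct items.

### 2.1 Cascading bandit

An instance consists of known features $x_i\in\mathbb R^d$ and an unknown $\theta^*$ with attraction probabilities $\omega_i=\langle\theta^*,x_i\rangle\in[0,1]$. In round $t$ the algorithm chooses a distribution $P_t$ over lists, using the past and its private randomness, and displays $\mathcal L_t\sim P_t$. The user scans from the top, is attracted by item $i$ independently with probability $\omega_i$, and stops at the first click. Only the examined items are observed. The click probability and the regret are
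$$f(\mathcal L)=1-\prod_{i\in\mathcal L}(1-\omega_i),\qquad R(n)=\mathbb E\sum_{t=1}^n\Big(\max_{\mathcal L}f(\mathcal L)-f(\mathcal L_t)\Big).$$

### 2.2 Measuring exposure fairness

Fix position weights $v_1\ge\dots\ge v_K>0$ and put $\kappa=v_1/v_K$. The binary and position-based exposures of [1] use $v_k=1$ and $v_k=1/\log_2(1+k)$. The exposure share of item $i$ after $n$ rounds is
$$s_n(i)=\frac{1}{n\sum_kv_k}\sum_{t=1}^n\sum_{k=1}^Kv_k\,P_t(\mathcal L_t(k)=i).$$

The Gini index of a share vector $s$ is $\frac1m\sum_{i,j}(s_j-s_i)^+$. Call $z\in\mathbb R^m$ *monotone* if $\omega_i\ge\omega_j$ implies $z_i\ge z_j$. We use two measures of bias.

- **Unmerited inequality** keeps the terms of the Gini index that merit does not justify:
$$U(s)=\frac1m\sum_{i,j:\ \omega_i\ge\omega_j}(s_j-s_i)^+ .$$
Up to normalization and the treatment of ties, this is the reranking index of economics [12]. A related pairwise measure for rankings appears in [13].
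- **Misallocated exposure** is
$$M(s)=\min\{\|s-z\|_1: z\text{ monotone}\}.$$
It bounds from below the distance to merit-proportional exposure, for every nondecreasing merit function.

As functions on $\mathbb R^m$, both are subadditive, positively homogeneous and at most $\|\cdot\|_1$. Both vanish exactly on monotone vectors, and hence $U\le M$.

Any algorithm can be regarded as choosing point masses $P_t$, so our lower bound also covers realized exposure counts. For the upper bound, realized shares are within $\sqrt{m/n}$ of $s_n$ in expected $\ell_1$ distance, because coordinate $i$ of the difference has second moment at most $\mathbb E s_n(i)/n$.

## 3 Exposure-Controlled Cascading Bandits

We first explain why we change the selection rule. The algorithms of [1, 3] display the $K$ items with the largest scores $\langle\hat\theta_t,x_i\rangle+\alpha\|x_i\|_{V_t^{-1}}$, where $\alpha>0$ and $V_t\succ0$. A reward model changes how $\hat\theta_t$ is updated. The following observation is of the same kind as the unreachability of items under linear scores [14].

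**Proposition 1.** *There is an instance with $d=2$ on which every such ranker has $M(s_n)\ge U(s_n)\ge1-2K/m$ for all $n$, however $\hat\theta_t$ and $V_t$ are computed.*

*Proof.* Take $x_i=(1,i/m)/\sqrt2$ and $\theta^*=(1/\sqrt2,0)$, so all items are equally attractive. The score is strictly convex in $i$. Hence each item scores below all items to its left or below all items to its right. An item with $K<i\le m-K$ is therefore never displayed, and each such item contributes $1/m$ to $U$. ∎

Our algorithm builds on phased elimination with optimal designs [15]. It uses variance-aware confidence widths, whose importance for cascades was shown in [4]. Two further ideas control the bias.

First, thresholds are placed where few pairs of items can be confused, in the spirit of region growing [17]. A maximal inequality makes the number of confused pairs quadratic in the estimation error.

Second, a new allocation is introduced gradually. The extra exposure near a threshold at most doubles from one step to the next. The data from each step are then accurate enough to justify the following increase.

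### 3.1 Algorithm for learning with bounded bias

The algorithm keeps a set $A$ of accepted items inside a set $S$ of surviving items, with $|A|<K\le|S|$. Write $B=S\setminus A$ and $k=K-|A|$. Every list is displayed in uniformly random order. Thus a round whose vector of inclusion probabilities is $p$ has share vector $p/K$, whatever the position weights.

The policy $Q[A,S]$ displays $A$ together with $k$ uniformly chosen items of $B$. Its inclusion vector is
$$p[A,S]=\rho\mathbf 1_S+(1-\rho)\mathbf 1_A,\qquad \rho=\frac{K-|A|}{|S|-|A|}.$$

By the Kiefer–Wolfowitz theorem [16], some distribution $\pi$ on $B$ satisfies $x_i^\top(\sum_l\pi_lx_lx_l^\top)^{-1}x_i\le d$ for all $i\in B$. Inverses are taken on the span of the features of $B$. We use this $\pi$ if $\beta^2m>1$, and the uniform distribution on $B$ otherwise.

A *probe* displays $A$, one item drawn from $\pi$, and $k-1$ other uniformly chosen items of $B$. Its inclusion vector is $p[A,S]+\psi$, where $\psi_i=(\pi_i-\frac1{|B|})\frac{|B|-k}{|B|-1}$ on $B$ and $\psi_i=0$ elsewhere (with $\psi=0$ if $|B|=1$). So $\|\psi\|_1\le2$, and $\psi=0$ when $\pi$ is uniform.

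Given estimates $z_i$ and widths $\varepsilon_i$, the *conflict count* of a threshold $\lambda$ is
$$X(\lambda)=\#\big\{(i,i')\in B^2:\ \max(|z_i-\lambda|,|z_{i'}-\lambda|)\le2\max(\varepsilon_i,\varepsilon_{i'})\big\}.$$

**Algorithm 1 (CascadeRamp).** The inputs are $\beta\in[1/m,1/\sqrt K]$ and $\delta\in(0,1)$. Set $J=\lceil2\log_2m\rceil$, $\xi=\beta^2K/4$, $A=\emptyset$, $S=\mathcal I$ and $a=0$. In phase $r=0,1,\dots$, set $\eta_0=0$ and
$$\tau=2^{-r},\quad\sigma^2=a+\tau,\quad u=\frac{\tau}{60J},\quad\Lambda=\ln\frac{2mJ(r+1)(r+2)}\delta,\quad N=\frac{2^{24}d\sigma^2\Lambda}{\beta^2u^2}.$$
Then run steps $j=1,2,\dots$ as follows.

1. **Display.** In each round, independently, use a probe with probability $\xi$, use $Q[A_{j-1},S_{j-1}]$ with probability $\eta_{j-1}$, and use $Q[A,S]$ otherwise. Let $p$ be the inclusion vector of this mixture. Continue until each $i\in B$ has been examined $N_i=\lceil Np_i/k\rceil$ times in this step.
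2. **Estimate.** Fit least squares to the first $N_i$ observations of each $i\in B$ in this step. Let $z_i$ be the fitted values, and set
$$V=\sum_{i\in B}N_ix_ix_i^\top,\qquad h_i=x_i^\top V^{-1}x_i,\qquad\varepsilon_i=3\sqrt{\sigma^2\Lambda h_i}.$$
If $j=1$, let $\hat\mu$ be the $k$-th largest $z_i$.
3. **Cut.** Choose $\lambda^-$ and $\lambda^+$ minimizing $X$ over, respectively,
$$W_j^-=\hat\mu-\tfrac\tau5+[(2j-1)u,2ju],\qquad W_j^+=\hat\mu+\tfrac\tau6+[(2j-1)u,2ju].$$
Put $S_j=A\cup\{i\in B:z_i>\lambda^-\}$ and $A_j=A\cup\{i\in B:z_i>\lambda^+\}$. Let $\rho_j$ be the value of $\rho$ for $(A_j,S_j)$.
4. **Ramp.** Set $\eta_1=1/m$, and $\eta_j=2\eta_{j-1}\rho_{j-1}/\rho_j$ for $j\ge2$. If $\eta_j\ge1/4$, end the phase with $(A,S)\leftarrow(A_j,S_j)$ and $a\leftarrow\max\{0,\hat\mu-\tau/4\}$.

If $|A_j|<K\le|S_j|$ ever fails, the algorithm displays arbitrary lists from then on. We will see that this requires a confidence interval to fail.

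## 4 Analysis of regret upper-bound

**Theorem 1.** *On every instance, and for all position weights, CascadeRamp has the following properties.*

*(a) With probability at least $1-\delta$, the share vector $s$ of every round satisfies $U(s)\le\beta^2$ and $M(s)\le\beta$, and so does $s_n$ for every $n$. If $\beta=1/m$, all these vectors are monotone on the same event.*

*(b) For an absolute constant $C$ and every $n$,*
$$R(n)\le C\Big(\frac{\sqrt{dn}}\beta\ln^4\frac{mn}\delta+m\ln^2m\Big)+\delta n .$$

The algorithm does not need the horizon, and the bound has no factor of $K$.

### 4.1 Proof of Theorem 1

Since $\eta_j\ge\eta_j\rho_j=2^{j-1}\rho_1/m\ge2^{j-1}/m^2$, a phase has at most $J$ steps. In every step $Q[A,S]$ has weight at least $1/2$, so
$$p_i\ge k/(2m)\qquad(i\in B).\tag{1}$$

Let $\mu$ be the $K$-th largest attraction probability. We maintain the invariant
$$\omega_i>\mu+\tfrac\tau4\ \text{ on }A,\qquad\omega_i<\mu-\tfrac\tau4\ \text{ off }S,\qquad\omega_i\in[a,a+\tau]\ \text{ on }B,\tag{2}$$
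which holds in phase $0$. A step *succeeds* if $|z_i-\omega_i|\le\varepsilon_i$ for all $i\in B$. Put $\bar\varepsilon=u/5\le\tau/300$.

**Lemma 1.** *Under (2), a step succeeds with conditional probability at least $1-2me^{-\Lambda}$. Moreover,*
$$\max_{i\in B}\varepsilon_i\le\bar\varepsilon,\qquad\sum_{i\in B}p_i\varepsilon_i^2\le9\cdot2^{-24}k\beta^2u^2.\tag{3}$$

*Proof.* We have $\sum_iN_ih_i\le d$, so $\sum_ip_ih_i\le kd/N$. This gives the second inequality.

Let $\bar h=4d/(\beta^2N)$. If $\beta^2m>1$, then $N_i\ge N\xi\pi_i/K=N\beta^2\pi_i/4$, so $h_i\le\bar h$ by the choice of $\pi$. Otherwise (1) gives $h_i\le1/N_i\le2m/N\le\bar h$. The first inequality follows. Since $u\le\sigma^2$, we also get $\bar h\Lambda\le\sigma^2$.

For each item, draw in advance an independent Bernoulli sequence whose entries are revealed at its successive examinations in this step. The $N_i$ are fixed when the step begins. Hence $z_i-\omega_i$ is a sum of independent centered variables, with coefficients $x_i^\top V^{-1}x_l$. Each term is at most $b=\sqrt{h_i\bar h}$ in absolute value. As $\omega_l\le\sigma^2$ on $B$, the total variance is at most $\sigma^2h_i$. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$,
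$$|z_i-\omega_i|\le\sqrt{2\sigma^2h_i\Lambda}+\tfrac23b\Lambda\le\varepsilon_i .$$
A union bound over $B$ finishes the proof. ∎

**Lemma 2.** *Let $W$ be an interval of length $u$, and let $P=\{i\in B:\operatorname{dist}(z_i,W)\le2\bar\varepsilon\}$. Then*
$$\min_{\lambda\in W}X(\lambda)\le\frac{256\,|P|}{u^2}\sum_{i\in P}\varepsilon_i^2 .$$

*Proof.* Only items of $P$ contribute to $X$ on $W$, so assume $P\neq\emptyset$. Let $F(\lambda,t)=\#\{i\in P:|z_i-\lambda|\le t\}$. The Hardy–Littlewood maximal inequality on the line says that $\{\lambda:\sup_{t>0}F(\lambda,t)/(2t)>c\}$ has measure at most $2|P|/c$.

Take $c=4|P|/u$. We get a set $\Gamma\subseteq W$ of measure at least $u/2$ on which $F(\lambda,t)\le8|P|t/u$ for all $t\ge0$. Charge each pair to its member with the larger width. For $\lambda\in\Gamma$,
$$X(\lambda)\le2\sum_{i\in P}\mathbb 1[|z_i-\lambda|\le2\varepsilon_i]\,F(\lambda,2\varepsilon_i)\le\frac{32|P|}u\sum_{i\in P}\varepsilon_i\,\mathbb 1[|z_i-\lambda|\le2\varepsilon_i].$$
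The $i$-th indicator has integral at most $4\varepsilon_i$. Averaging over $\Gamma$ gives the claim. ∎

**The invariant.** Assume that (2) holds and that all steps so far succeed. By (2), $\mu$ is the $k$-th largest attraction in $B$, so $|\hat\mu-\mu|\le\bar\varepsilon$. Since $2Ju=\tau/30$, each threshold is at distance between $\tau/6$ and $\tau/5$ from $\hat\mu$. Therefore
$$[\lambda^--\bar\varepsilon,\lambda^-+\bar\varepsilon]\subset(\mu-\tfrac\tau4,\mu-\tfrac\tau8),\qquad[\lambda^+-\bar\varepsilon,\lambda^++\bar\varepsilon]\subset(\mu+\tfrac\tau8,\mu+\tfrac\tau4).\tag{4}$$

Items of $A_j$ thus have $\omega_i>\mu+\tau/8$, and items off $S_j$ have $\omega_i<\mu-\tau/8$. In particular $|A_j|<K\le|S_j|$. Items of $S_j\setminus A_j$ have $|\omega_i-\hat\mu|\le\tau/5+\bar\varepsilon\le\tau/4$. So (2) passes to the next phase. By Lemma 1, the probability that some step fails is at most $\sum_r\delta/((r+1)(r+2))=\delta$.

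**Bias of one cut.** Suppose all steps succeed. Let $(G,\lambda,W,y)$ be either
$$(S_j,\lambda^-,W_j^-,\eta_j\rho_j)\qquad\text{or}\qquad(A_j,\lambda^+,W_j^+,\eta_j).$$
We first show that
$$U(\mathbf 1_G)\le X(\lambda)/m,\qquad M(\mathbf 1_G)\le\sqrt{X(\lambda)}.\tag{5}$$

Suppose $i\notin G$, $i'\in G$ and $\omega_i\ge\omega_{i'}$. Then $\lambda-\bar\varepsilon<\omega_{i'}\le\omega_i\le\lambda+\bar\varepsilon$, so both items are in $B$ by (2) and (4). Also $z_i\le\lambda<z_{i'}\le z_i+\varepsilon_i+\varepsilon_{i'}$, so $X(\lambda)$ counts this pair. This proves the first bound.

For the second, compare $\mathbf 1_G$ with the monotone indicator of $\{i:\omega_i>\lambda\}$. They differ only at items of $B$ with $|z_i-\lambda|\le\varepsilon_i$, and $X(\lambda)$ counts every ordered pair of such items.

Next let $P$ be as in Lemma 2. We claim that
$$p_i\ge y/2\qquad(i\in P).\tag{6}$$
For $j=1$ this follows from (1) and $y\le1/m$.

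For $j\ge2$, consecutive windows are separated by $u>4\bar\varepsilon$, and consecutive estimates of an item differ by at most $2\bar\varepsilon$. So an item with $z_i\ge\min W-2\bar\varepsilon$ was above the corresponding threshold in step $j-1$. This gives $A_j\subseteq A_{j-1}$ and $S_j\subseteq S_{j-1}$. As $\rho$ is nonincreasing in both set sizes, $\rho_j\ge\rho_{j-1}$. For the lower cut it also gives $P\subseteq S_{j-1}$, so $p_i\ge\eta_{j-1}\rho_{j-1}=y/2$. For the upper cut it gives $P\subseteq A_{j-1}$, so $p_i\ge\eta_{j-1}\ge\eta_j/2$. This proves (6).

By (6), $|P|\le\min\{m,2K/y\}$. Lemma 2, (3) and (6) give $X(\lambda)\le|P|K\beta^2/(3200y)$. Substituting in (5),
$$y\,U(\mathbf 1_G)\le K\beta^2/40,\qquad y\,M(\mathbf 1_G)\le K\beta/40.\tag{7}$$

**Bias of a round.** Let $\Phi(p)=\max\{U(p)/\beta^2,M(p)/\beta\}/K$, which is subadditive and positively homogeneous. By (7), $\eta_j\Phi(p[A_j,S_j])\le1/20$. A pair is adopted only when $\eta_j\ge1/4$, and the initial allocation is uniform. So $\Phi(p[A,S])\le1/5$ in every phase. The inclusion vector of a round is
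$$p=(1-\eta_{j-1})\,p[A,S]+\eta_{j-1}\,p[A_{j-1},S_{j-1}]+\xi\psi .$$
Hence $\Phi(p)\le\frac15+\frac1{20}+\frac12<1$. Convexity extends the bound to $s_n$.

Now let $\beta=1/m$. Using (1) in place of (6) gives $X(\lambda)\le m^2\beta^2/3200<1$. So every conflict count is zero, and every $\mathbf 1_G$ is monotone by (5). Also $\psi=0$, so $p$ is monotone. This proves (a).

**Regret.** Rounds that follow a failed step contribute at most $\delta n$. Consider a step with no earlier failure, and put
$$\varphi=\min\{k,1/\sigma^2\}\prod_{i\in A}(1-\omega_i).$$

By (2), the displayed list and an optimal list each consist of $A$ and $k$ items of $B$. Exchange these $k$ items one at a time. The regret of a round is at most
$$\min\{1,\ k\tau(1-a)^{k-1}\}\prod_{i\in A}(1-\omega_i)\le2\tau\varphi.\tag{8}$$
Here we used $k(1-a)^{k-1}\le\min\{k,1/a\}$ and $\min\{1,\tau/a\}\le2\tau/\sigma^2$. We may assume $\varphi>0$.

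Given that $i\in B$ is displayed, the number of items of $B$ above it is uniform on $\{0,\dots,k-1\}$. So in each round $i$ is examined with probability at least
$$p_i\prod_{i'\in A}(1-\omega_{i'})\cdot\frac1k\sum_{l=0}^{k-1}(1-l\sigma^2)^+\ \ge\ \frac{p_i\varphi}{4k}.$$

By (1), $N_i\le(N+2m)p_i/k$. By Markov's inequality, a block of $\lceil8(N+2m)/\varphi\rceil$ rounds supplies $N_i$ examinations of $i$ with probability at least $1/2$. Blocks are independent, so the expected number of blocks in the step is at most $\sum_{l\ge0}\min\{1,m2^{-l}\}=O(\ln m)$.

By (8) and $\varphi\le m$, the step costs $O(\tau(N+m)\ln m)$ in expectation. Within the first $n$ rounds it also costs at most $2n\tau/\sigma^2$. The minimum of two numbers is at most their geometric mean, so the cost is
$$O\Big(\sqrt{nN\tau^2\ln m/\sigma^2}+m\tau\ln m\Big)=O\Big(\beta^{-1}\sqrt{dn\Lambda\ln^3m}+m\tau\ln m\Big).$$
Phases with $\tau\le1/(nK)$ contribute at most $2$ in total, by (8). Summing over the remaining $O(\ln(mn))$ phases, each of at most $J$ steps, proves (b). ∎

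## 5 Analysis of regret lower-bound

An algorithm might hope to learn quickly and compensate the mistreated items afterwards. The next theorem shows that this saves at most logarithmic factors.

**Theorem 2.** *Let $3\le d\le m$, $m\ge24K$ and $0<\beta\le1/40000$. Suppose an algorithm has $\mathbb E\,U(s_n)\le\beta^2$ on every instance, or has $\mathbb E\,M(s_n)\le\beta$ on every instance. Then, for an absolute constant $c>0$, on some instance*
$$R(n)\ge\frac c{\kappa^{3/2}\ln^2m}\,\min\Big\{n,\ \sqrt{dn}\,\min\{m,1/\beta\}\Big\}.$$

Chains of nearly indistinguishable arms or instances also appear in [5, 10]. The difficulty here is that the algorithm may concentrate its exposure, learn some coordinates exactly, and break the chain there. We therefore change measure only in coordinates that received little exposure. We then show that fairness spreads this property along the whole chain.

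### 5.1 Proof of Theorem 2

The notation of Sections 3 and 4 is not used here. Put
$$D=d-1,\qquad L_0=\frac1{40000\beta},\qquad q_0=\max\Big\{1,\Big\lfloor\frac D{16\ln D}\Big\rfloor-1\Big\},$$
$$q=\min\{q_0,\lfloor L_0\rfloor\},\qquad r=\min\{\lfloor m/D\rfloor,\lfloor L_0/q\rfloor\},\qquad L=qr .$$
If $r=\lfloor L_0/q\rfloor$, then $L\ge L_0/2$. Otherwise $L_0/q\ge2$, so $q=q_0$ and $r=\lfloor m/D\rfloor$. In both cases, for an absolute constant $c'>0$,
$$c'\min\{1/\beta,\ m/\ln m\}\le L\le L_0.\tag{9}$$
Let $\gamma=9+3\ln m$ and $\epsilon=\gamma^{-1}\min\{\sqrt{D/(2\kappa n)},\ 1/L\}$.

**The instances.** Form $Dr$ groups of $\lfloor m/(Dr)\rfloor$ items each, indexed by a *direction* $a\in\{1,\dots,D\}$ and a *layer* $j\in\{1,\dots,r\}$. The groups contain at least $m/2$ items. Leftover items have feature $0$. Items in group $(a,j)$ have feature
$$\frac1{4K}\big(1+\epsilon q(j-1),\ \epsilon\,\mathbf e_a\big)\in\mathbb R^d .$$

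Let $\theta^*=(1,\theta)$, with $\theta$ uniform on $\{0,\dots,q\}^D$. Group $(a,j)$ has *level* $\ell=\theta_a+q(j-1)\in\{0,\dots,L\}$. Its attraction is $(1+\epsilon\ell)/(4K)\in[\frac1{4K},\frac1{2K}]$. Unsubscripted expectations include the draw of $\theta$.

Define the classes $D_t=\{a:\theta_a=t\}$ for $0\le t\le q$. Call $\theta$ *balanced* if every class has at least $\nu=D/(4q)$ members. Then
$$\Pr(\theta\text{ balanced})\ge\tfrac12,\qquad\mathbb E\max_t|D_t|\le3D/q.\tag{10}$$
For $q\ge2$ the mean class size $D/(q+1)$ is at least $16\ln D$. By Chernoff's bounds, all sizes are within a factor $2$ of this mean with probability at least $1-1/D$, which gives (10). For $q=1$ the second bound is trivial. The first follows from Chebyshev's inequality if $D\ge8$, and for $D=2,\dots,7$ the probabilities are $\frac12,\frac34,\frac78,\frac58,\frac{25}{32},\frac78$.

**Tied groups receive similar exposure.** Let $y_{a,j}$ be $Dr$ times the total share of group $(a,j)$ in $s_n$. Let $T$ be the sum of $|y_{a,j}-y_{b,j'}|$ over unordered pairs of groups with the same level.

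Keeping only these pairs in $U$ and using the triangle inequality gives $T\le2(Dr)^2U(s_n)$. A monotone vector gives equal totals to groups of equal level, and a level contains at most $2\max_t|D_t|$ groups. So also $T\le2Dr\max_t|D_t|\,M(s_n)$. Using (10) and $\beta\le1/L$, either hypothesis of the theorem yields
$$\mathbb E\,T\le6(Dr)^2\beta/L.\tag{11}$$

**Change of measure.** Put $\bar y_a=\frac1r\sum_jy_{a,j}$. Call direction $a$ *light* if $\bar y_a\le2$, that is, if its share is at most $2/D$.

**Lemma 3.** *Let $\theta$ and $\theta'$ differ only in coordinate $a$, by one. For every function $Y$ of the run with $0\le Y\le m$,*
$$\mathbb E_\theta\big[Y\,\mathbb 1[a\text{ light}]\big]\le e\,\mathbb E_{\theta'}Y+me^{2-\gamma}.$$

*Proof.* Let $\Pi$ be the likelihood ratio of the run under $\theta$ against $\theta'$. Each examination of an item of direction $a$ multiplies $\Pi$ by a factor $1+\chi$. Under $\theta'$ this factor satisfies $\mathbb E\chi=0$, $|\chi|\le\epsilon$ and $\mathbb E\chi^2\le\epsilon^2/(2K)$. Since $\gamma\epsilon\le1$,
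$$\mathbb E(1+\chi)^\gamma\le\mathbb E(1+\gamma\chi+\gamma^2\chi^2)\le1+\gamma^2\epsilon^2/(2K).$$

A list with $h\le K$ such items therefore multiplies $\Pi^\gamma$ by at most $\exp(\gamma^2\epsilon^2h/(2K))\le1+\gamma^2\epsilon^2h/K$ in expectation. Let $H$ be the sum over rounds of the mean of $h$ under $P_t$. The running value of $\Pi^\gamma\exp(-\gamma^2\epsilon^2H/K)$ is then a supermartingale under $\theta'$.

The share of direction $a$ is at least $H/(\kappa nK)$. If $a$ is light, it follows that $\gamma^2\epsilon^2H/K\le1$. Hence $\mathbb E_{\theta'}[\Pi^\gamma\mathbb 1[a\text{ light}]]\le e$. Finally, $Y\Pi\le eY+me^{1-\gamma}\Pi^\gamma$, as one sees by separating the cases $\Pi\le e$ and $\Pi>e$. Multiply by the indicator and take expectations under $\theta'$. ∎

Define
$$\Delta(a,b)=\sum_{j\le r}|y_{a,j}-y_{b,j}|,\qquad\Delta'(a,b)=\sum_{j<r}|y_{a,j}-y_{b,j+1}|,$$
and, with sums over ordered pairs of directions,
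$$Z=\sum_{\theta_a=\theta_b}\Delta(a,b)+\sum_{\theta_a=q,\ \theta_b=0}\Delta'(a,b)+\sum_{|\theta_a-\theta_b|=1}\mathbb 1[a\text{ light}]\,\Delta(a,b).$$

The first two sums compare groups of equal level and total at most $2T$. For a term of the third sum, apply Lemma 3 with $\theta'_a=\theta_b$, noting that $\Delta(a,b)\le Dr\le m$. For fixed $(a,b)$ the map $\theta\mapsto\theta'$ is at most two-to-one, and the prior is uniform. So the mean of the third sum is at most $2e$ times that of the first, plus $m^3e^{2-\gamma}=e^{-7}$.

Thus $\mathbb EZ\le13\,\mathbb ET+e^{-7}$. By (9) and (11),
$$\mathbb EZ/\nu^2\le1248L\beta+16e^{-7}<1/16 .$$
By Markov's inequality and (10), with probability at least $1/4$, $\theta$ is balanced and $Z\le\nu^2/4$. Fix such an outcome.

**Exposure is nearly flat.** For representatives $a_t\in D_t$, consider
$$\Sigma=\sum_{t=0}^q\frac1{|D_t|}\sum_{b\in D_t}\Delta(a_t,b)+\Delta'(a_q,a_0)+\sum_{t<q}\mathbb 1[a_t\text{ or }a_{t+1}\text{ light}]\,\Delta(a_t,a_{t+1}).$$
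For independent uniform representatives, the mean of $\Sigma$ is at most $Z/\nu^2$. Fix representatives with $\Sigma\le1/4$.

The average of $\bar y_a$ over all directions is at most $1$, so the same holds within some class $D_t$. Since $|\bar y_a-\bar y_b|\le\Delta(a,b)$, the representative of this class has $\bar y_{a_t}\le1+\Sigma$ and is light. Now move outward from $t$ in both directions. Each step from a light representative raises $\bar y$ by at most a term of $\Sigma$ not used before. By induction, every representative has $\bar y\le1+\Sigma$ and is light. So all the indicators in $\Sigma$ equal one.

Let the *cell* $(t,j)$ consist of the groups $(b,j)$ with $b\in D_t$, and let $Y_{t,j}$ be the mean of their $y$-values. Order the cells as
$$(0,1),\dots,(q,1),\ (0,2),\dots,(q,r).$$
The last two parts of $\Sigma$ equal the total variation of $y_{a_t,j}$ along this order. The first part bounds $\sum_{t,j}|Y_{t,j}-y_{a_t,j}|$. Hence any two cell means differ by at most $1/4$.

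The total share of the grouped items is a weighted average of the cell means. So either the leftover items have share at least $1/2$, or every $Y_{t,j}\ge1/4$.

**Flat exposure loses clicks.** Call a level *low* if it is at most $L/3$ and *high* if it is at least $2L/3$. There are at least $L/3$ levels of each kind, and each contains at least $\nu$ groups. So there are at least $Dr/12$ low groups and at least $Dr/12$ high groups.

The high groups contain at least $m/24\ge K$ items, so an optimal list contains only high items. The low and leftover items together have share at least $1/48$. Their inclusion probabilities, summed over rounds, are therefore at least $nK/(48\kappa)$.

Turn a displayed list into an optimal one by exchanging items one at a time. No exchange lowers $f$. Replacing a low or leftover item raises $f$ by at least
$$\Big(1-\frac1{2K}\Big)^{K-1}\frac{\epsilon L}{12K}\ge\frac{\epsilon L}{24K}.$$
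The regret averaged over $\theta$ is thus at least
$$\frac14\cdot\frac{nK}{48\kappa}\cdot\frac{\epsilon L}{24K}=\frac1{4608\,\kappa\gamma}\min\Big\{L\sqrt{\frac{Dn}{2\kappa}},\ n\Big\}.$$
With (9), this proves Theorem 2. ∎

## 6 Results

We now combine the theorems to answer three questions. Throughout, $3\le d\le m$ and $m\ge24K$, and exposure is binary or position-based, so $\kappa\le\log_2(1+K)$. The tilde hides powers of logarithms of $m$, $n$, $1/g$ and $1/\delta$.

### 6.1 (RQ1) The price of a given level of exposure bias

**Corollary 1.** *Let $n\ge m^2$. For an absolute constant $c>0$, the minimax regret under each of the following constraints, imposed on every instance, is as follows.*

| Constraint | Range | Minimax regret |
|---|---|---|
| $\mathbb E\,U(s_n)\le g$ | $0<g\le c/K$ | $\tilde\Theta\big(\min\{n,\ \sqrt{dn/g},\ m\sqrt{dn}\}\big)$ |
| $\mathbb E\,M(s_n)\le g$ | $0<g\le c/\sqrt K$ | $\tilde\Theta\big(\min\{n,\ \sqrt{dn}/g,\ m\sqrt{dn}\}\big)$ |

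*The same rates hold if the constraint is imposed on the share vector of every round.*

*Proof.* Let $\beta=\sqrt g$ in the first row and $\beta=g$ in the second. By convexity, the constraint on every round implies the constraint on $s_n$, so Theorem 2 gives the lower bounds in both versions.

For the upper bounds, run CascadeRamp with parameter $\max\{1/m,\beta/2\}$ and $\delta=\min\{1/(2n),g/2\}$. Both measures are at most $1$, so Theorem 1(a) gives the constraints. Theorem 1(b) gives the rates, since $m\le\sqrt{dn}$ and $R(n)\le n$. ∎

Up to logarithms, each tenfold increase in the regret budget buys a hundredfold reduction in unmerited inequality and a tenfold reduction in misallocated exposure. This continues until both vanish.

### 6.2 (RQ2) The price of exact fairness

**Corollary 2.** *Let $0<\delta\le\min\{1/n,1/m,1/40000\}$. Consider algorithms whose inclusion vectors are monotone in all rounds with probability at least $1-\delta$, on every instance. Their minimax regret is $\tilde\Theta(\min\{n,m\sqrt{dn}\})$.*

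*Proof.* Such an algorithm has $\mathbb E\,M(s_n)\le\delta$ for binary exposure, so Theorem 2 applies with $\beta=\delta$. Theorem 1 with $\beta=1/m$ matches it. ∎

This is the fairness notion of [5, 6]. For $K=1$ and $d=m$ the rate is the $\sqrt{m^3n}$ of [5]. For $K=1$ and a fixed catalog with Bernoulli rewards, it improves the bound of [6] by a factor $\sqrt d$. It also shows that the factor $m$ is necessary even with three features.

### 6.3 (RQ3) Comparison to reward models

The regret budget sought in [1] is $\tilde O(dK\sqrt n)$. For $n\ge m^2$, CascadeRamp meets this budget with $\beta=\max\{1/m,1/(K\sqrt d)\}$ and $\delta=1/n$. With high probability it then keeps $U\le1/(dK^2)$ in every round. By Proposition 1, no reward model inside the linear UCB ranker can guarantee less than $1-2K/m$. Small unmerited bias is therefore attainable within that budget, but a worst-case guarantee requires a different selection rule.

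## 7 Conclusion and Future Work

We determined the trade-off between regret and unmerited exposure bias in linear cascading bandits, for two measures that obey different power laws. Up to logarithms, the trade-off does not depend on the list length, and it is the same whether fairness is required in every round or only at the end.

Some gaps remain. We have not optimized constants or logarithms. For bias levels above the ranges of Corollary 1 we do not give matching bounds, and for $n<m^2$ the additive term of Theorem 1 may not be necessary. The analysis concerns one preference vector and a fixed catalog. Exposure pooled over users with different preferences needs its own notion of merit, and its frontier is not determined here.

## References

[1] M. Mansoury, B. Mobasher, H. van Hoof. Mitigating exposure bias in online learning to rank recommendation: A novel reward model for cascading bandits. CIKM 2024. arXiv:2408.04332.

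[2] B. Kveton, C. Szepesvári, Z. Wen, A. Ashkan. Cascading bandits: Learning to rank in the cascade model. ICML 2015.

[3] S. Zong, H. Ni, K. Sung, N. R. Ke, Z. Wen, B. Kveton. Cascading bandits for large-scale recommendation problems. UAI 2016.

[4] D. Vial, S. Sanghavi, S. Shakkottai, R. Srikant. Minimax regret for cascading bandits. NeurIPS 2022.

[5] M. Joseph, M. Kearns, J. Morgenstern, A. Roth. Fairness in learning: Classic and contextual bandits. NIPS 2016.

[6] M. Joseph, M. Kearns, J. Morgenstern, S. Neel, A. Roth. Fair algorithms for infinite and contextual bandits. arXiv:1610.09559.

[7] Q. Zhang, W. Wang. Attack-resistant uniform fairness for linear and smooth contextual bandits. arXiv:2602.04125.

[8] L. Wang, Y. Bai, W. Sun, T. Joachims. Fairness of exposure in stochastic bandits. ICML 2021.

[9] V. Do, E. Dohmatob, M. Pirotta, A. Lazaric, N. Usunier. Contextual bandits with concave rewards, and an application to fair ranking. ICLR 2023.

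[10] Y. Chen, J. Lu. Bandit allocational instability. arXiv:2602.07472.

[11] K. Wang, Y. Ye, H. Zhong. Toward the optimal regret–instability trade-off in multi-armed bandits. arXiv:2608.17841.

[12] R. Plotnick. A measure of horizontal inequity. Review of Economics and Statistics 63, 1981.

[13] A. Singh, T. Joachims. Policy learning for fairness in ranking. NeurIPS 2019.

[14] S. Dean, S. Rich, B. Recht. Recommendations and user agency: The reachability of collaboratively-filtered information. FAT* 2020.

[15] T. Lattimore, C. Szepesvári. Bandit Algorithms. Cambridge University Press, 2020.

[16] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics 12, 1960.

[17] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. Journal of the ACM 46, 1999.
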